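# FUNCTIONAL BAYES CLASSIFICATION WITH PARTIAL LEAST SQUARES WHEN THE GROUP MEANS ARE EQUAL

Claude

*Autonomous unpublished manuscript*

*Abstract:* Partial least squares (PLS) directions are generated from the difference between the group means. We determine what a functional Bayes classifier learns from them when that difference is zero. Suppose the pooled eigenvalues decay like $j^{-\alpha}$. Whatever the means, the first $J$ sample PLS scores reproduce the first $c_\alpha J$ principal component (PC) scores, where $c_\alpha>1/2$ is explicit and sharp. The Bayes classifier on PLS scores therefore achieves perfect classification whenever any classifier can. For Gaussian groups with equal means and a power-law covariance difference, we find its exact error exponent, which exceeds 89% of that of PC. For differences in shape, almost all individual PLS scores become Gaussian. The Gaussian copula classifier then has error exponent zero, although the Bayes classifier on the same scores has a positive exponent.

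## 1. Introduction

PLS is a standard way to reduce dimension in functional classification. Preda, Saporta and Lévéder (2007) combined it with linear discriminant analysis. Delaigle and Hall (2012a,b) used it in their centroid classifier and developed its theory for functional regression. Kraus and Stefanucci (2019) studied the related conjugate gradient classifier. These classifiers are linear and rely on a difference in means. The Bayes classifier of Dai, Müller and Yao (2017) uses PC scores, and can also detect differences in variance and shape. Huang and Ruppert (2019) added a copula to model dependence among the scores. They proposed Gaussian copula classifiers with PC scores (BCG) and with PLS scores (BCG-PLS), and gave theory for the PC version.

Their Table 2 contains a puzzle. In the following two scenarios the group means are equal, so the population PLS directions do not exist. The entries are misclassification rates.

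| Scenario | Groups differ only in | BCG | BCG-PLS | Linear rule with PLS |
|---|---|---|---|---|
| RSSN | eigenfunctions | 0.147 | 0.183 | 0.497 |
| SSSV | shape of the score densities | 0.361 | 0.484 | 0.481 |

In both rows the PLS algorithm starts from pure sampling noise. It nearly matches PC in the first row and is close to guessing in the second. What do PLS scores measure when there is no mean difference, and how much of it can a copula classifier use?

The closest mathematical work concerns Krylov spaces, of which the PLS space is an example. Kuijlaars (2000) identified the eigenvalues found by the Lanczos method through the constrained energy problem of Rakhmanov (1996) and Dragnev and Saff (1997). There the number of steps is proportional to the matrix size, and conditions are imposed on the eigenvalue spacings and the starting vector. For power-law spectra, Jia (2018) bounded the angle between a Krylov space and the dominant eigenspace of the same dimension. Meyer, Musco and Musco (2023) showed that an independent Gaussian starting vector yields a near-optimal rank-$k$ approximation, at fixed accuracy, in a number of steps of order $k$ up to logarithmic factors. In our problem the operator and the starting vector are estimated from the same curves, the population starting vector may vanish, and the scores are evaluated on a new curve.

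This study makes three contributions. First, we find the limiting share of each PC score that is explained by the sample PLS scores. The result needs no eigenvalue gaps and no condition that the mean difference load on any direction, and it allows $J$ to be nearly as large as the sample size. Second, we compare the errors of PLS and PC for Gaussian groups, with exact constants. Third, we show that PLS moves information about shape out of the marginal densities and into a form of dependence that a Gaussian copula cannot use.

Section 2 introduces the model, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Materials.

## 2. Model Setup & Functional Bayes Classifiers with PLS Scores

### 2.1 Methodology

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y)$, where $X\in\mathcal L^2(\mathcal T)$ and $P(Y=0)=P(Y=1)=1/2$. Without loss of generality, $EX=0$. Denote the group covariance operators by $G_0,G_1$ and the mean difference by $\mu_d$. The pooled covariance is
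$$G=\tfrac12(G_0+G_1)+\tfrac14\,\mu_d\otimes\mu_d .$$
Its eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots>0$, with eigenfunctions $\phi_j$, and we work in the closed span of the $\phi_j$. The standardized PC scores are $\xi_j=\langle X,\phi_j\rangle/\sqrt{\lambda_j}$.

Let $\hat G=n^{-1}\sum_i(X_i-\bar X)\otimes(X_i-\bar X)$ have eigenpairs $(\hat\lambda_j,\hat\phi_j)$, and let $\hat\mu$ be the difference between the sample group means. The PC and PLS spaces are
$$\mathcal V_J=\operatorname{span}(\hat\phi_1,\ldots,\hat\phi_J),\qquad \mathcal K_J=\operatorname{span}(\hat\mu,\hat G\hat\mu,\ldots,\hat G^{J-1}\hat\mu).$$
Applying Gram–Schmidt to $\hat\mu,\hat G\hat\mu,\ldots$ in the inner product $\langle\cdot,\hat G\,\cdot\rangle$ gives $v_1,v_2,\ldots$. Up to centering and scaling, the $l$th PLS score of a curve $x$ is $\langle x,v_l\rangle$ (Helland (1988)).

### 2.2 Measures of Performance

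Hold the training data fixed and let $X$ be a new curve. We write $\operatorname{err}(\mathcal V)$ for the error rate of the Bayes classifier based on $\{\langle X,v\rangle:v\in\mathcal V\}$, and $\operatorname{err}^*$ for the Bayes error based on the whole curve. Thus the directions are estimated, while the densities of the resulting scores are taken as known.

For a nonzero linear combination $\zeta$ of the $\xi_j$, let $R^2(\zeta)$ be the proportion of its variance explained by linear regression on the first $J$ PLS scores of $X$.

## 3. Theoretical Asymptotic Properties

### 3.1 Relation between the PLS and PC scores

**Assumption 1.** $\lambda_j=\lambda j^{-\alpha}\{1+O(1/j)\}$ for some $\lambda>0$ and $\alpha>1$.

**Assumption 2.** $\sup_jE|\xi_j|^r<\infty$ for every $r\ge1$.

**Assumption 3.** There is a $C_0>0$ such that, within each group, the total variation distance between the laws of $X$ and $X+t\phi_j$ is at most $C_0j^{C_0}|t|$, for all $j$ and $t$.

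**Assumption 4.** $J/\log n\to\infty$, and $J=O(n^{1-\vartheta})$ for some $\vartheta\in(0,1)$.

Assumption 1 permits ties, and Assumption 2 is also used by Huang and Ruppert (2019). Assumption 3 holds for Gaussian groups if $G_k\succeq cG^r$ for some $c,r>0$. It also holds if, within each group, the $\xi_j$ are i.i.d. with a density of bounded variation.

Let $B$ have the arcsine distribution $\mathrm{Beta}(1/2,1/2)$, and define
$$c_\alpha=EB^{1/\alpha}=\frac{\Gamma(1/2+1/\alpha)}{\sqrt\pi\,\Gamma(1+1/\alpha)},\qquad \rho_\alpha(x)=\frac{E\big[B^{1/\alpha}\,1\{B\le(c_\alpha/x)^\alpha\}\big]}{c_\alpha},\quad x>0 .$$
Then $1/2<c_\alpha<1$. The function $\rho_\alpha$ is a probability density. It equals one on $(0,c_\alpha]$ and is less than one thereafter.

**Theorem 1.** *Under Assumptions 1–4, the following hold for every $\mu_d$, including $\mu_d=0$. All limits are in probability.*

*a) For each $c\in(0,c_\alpha)$ there is a $\kappa>0$ such that, with probability tending to one,*
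$$\max_{i\le cJ}\operatorname{dist}(\hat\phi_i,\mathcal K_J)\le e^{-\kappa J}.$$
*In addition, $R^2(\zeta)\to1$ uniformly over nonzero linear combinations $\zeta$ of $\xi_1,\ldots,\xi_{\lfloor cJ\rfloor}$.*

*b) For each $x>0$,*
$$\frac1J\sum_{j\le xJ}R^2(\xi_j)\to\int_0^x\rho_\alpha(t)\,dt .$$

*c) Let $\hat r_{li}$ be the sample correlation between the $l$th PLS score and the $i$th sample PC score. Then*
$$\frac1J\sum_{l\le J}\ \sup_{x>0}\Big|\sum_{i\le xl}\hat r_{li}^2-P\big(c_\alpha B^{-1/\alpha}\le x\big)\Big|\to0 .$$

Part b) shows that the constant in a) is sharp. For $\alpha=2$, as for Brownian motion,
$$c_2=2/\pi,\qquad \rho_2(x)=1-\sqrt{1-4/(\pi x)^2}\quad (x\ge 2/\pi).$$
By a), the PLS scores jointly recover the leading PC scores. By c), a typical single PLS score resembles none of them, since its variance is spread over a number of PC scores of order $l$.

**Corollary 1.** *Under Assumptions 1–4, $\operatorname{err}(\mathcal K_J)\to\operatorname{err}^*$ in probability. In particular, the Bayes classifier on PLS scores achieves perfect classification if and only if the two group laws are mutually singular.*

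### 3.2 When $X$ is a Gaussian process in both groups

Here the Gaussian copula model is correct in every basis. Hence $\operatorname{err}(\mathcal V_J)$ and $\operatorname{err}(\mathcal K_J)$ are the errors of BCG and BCG-PLS with known densities.

**Theorem 2.** *Let both groups be Gaussian, and let Assumptions 1–4 hold.*

*a) For every $c\in(0,c_\alpha)$,*
$$\operatorname{err}(\mathcal K_J)\le\{1+o_p(1)\}\operatorname{err}(\mathcal V_{\lfloor cJ\rfloor}).$$
*In particular, $\operatorname{err}(\mathcal K_{2J})\le\{1+o_p(1)\}\operatorname{err}(\mathcal V_J)$.*

*b) Suppose that $\mu_d=0$, $G_1=G^{1/2}(I+D)G^{1/2}$ and $G_0=G^{1/2}(I-D)G^{1/2}$, with $\|D\|<1$. Suppose also that $D-\sum_jd_j\,\phi_j\otimes\phi_j$ is Hilbert–Schmidt, where $0<d_j\sim d\,j^{-\gamma}$, $d>0$ and $0<\gamma<1/2$. Then, in probability,*
$$\frac{-\log\operatorname{err}(\mathcal V_J)}{J^{1-2\gamma}}\to\frac{d^2}{4(1-2\gamma)},\qquad \frac{\log\operatorname{err}(\mathcal K_J)}{\log\operatorname{err}(\mathcal V_J)}\to\operatorname{eff}(\alpha,\gamma):=\frac{EB^{2\gamma/\alpha}}{(EB^{1/\alpha})^{2\gamma}} .$$
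*For all such $\alpha$ and $\gamma$, $\ 0.89<\operatorname{eff}(\alpha,\gamma)<1$.*

Part a) bounds the ratio of the error rates, so it remains informative when both tend to zero. It allows unequal means and unequal group eigenfunctions. Part b) gives the exact cost of using directions generated by noise. For example, $\operatorname{eff}(2,1/4)\approx0.956$.

### 3.3 When $X$ is a non-Gaussian process

We now let the groups differ only in shape.

**Assumption 5.** In group 1, the $\xi_j$ are i.i.d. with the standard normal density $\varphi$. In group 0, they are i.i.d. with a non-normal density $f$ of bounded variation, with mean zero, variance one and finite moments of all orders.

This implies Assumptions 2 and 3. With $f$ the centered exponential density, it is the noiseless, infinite-dimensional form of scenario SSSV. On the true scores $\xi_1,\ldots,\xi_J$, BCG is correctly specified and has error at most $(\int\sqrt{f\varphi}\,)^J$, which is exponentially small.

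Let $S=(S_1,\ldots,S_J)^T$ contain the PLS scores of a new curve, scaled to unit variance. In group 1, $S$ has a normal density $p_1$ with correlation matrix $\Sigma$. In group 0, let $f_l$ be the density of $S_l$. Joining $f_1,\ldots,f_J$ by the Gaussian copula with correlation matrix $\Omega$ gives a density $p_\Omega$. BCG-PLS chooses group 1 when $p_1(S)>p_\Omega(S)$. Denote its true error rate by $\operatorname{err}_\Omega$.

**Theorem 3.** *Let Assumptions 1, 4 and 5 hold.*

*a) For some $\kappa>0$, $\operatorname{err}(\mathcal K_J)\le e^{-\kappa J}$ with probability tending to one.*

*b) $J^{-1}\sum_{l\le J}\int f_l\log(f_l/\varphi)\to0$ in probability.*

*c) For every fixed $\tau\ge1$,*
$$\frac1J\log\ \inf_{\Omega\succeq I/\tau}\operatorname{err}_\Omega\to0\quad\text{in probability},$$
*where the infimum is over correlation matrices.*

By a), the PLS scores retain enough information for an exponentially small error. By c), the copula classifier does not attain one, even with exact margins and the best choice of $\Omega$. The restriction $\Omega\succeq I/\tau$ is part of the matrix class assumed by Huang and Ruppert (2019).

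## 4. Discussion

### 4.1 Remarks

The results agree qualitatively with the table in Section 1. A covariance difference can be read equally well from any basis of the score space, so what matters is the span, and PLS finds a good span. Using shape through marginal densities requires a suitable basis, which PLS does not find.

Some lower bound on $J$ is needed in Theorem 1. Suppose $\mu_d$ is orthogonal to $\phi_1$ and loads on infinitely many distinct eigenvalues. For fixed $J$, the space $\mathcal K_J$ converges to a population space orthogonal to $\phi_1$. Hence $R^2(\xi_1)\to0$ if $J$ grows slowly enough. Under Assumption 4, sampling noise supplies the missing directions.

Several ideas in the proofs come from earlier work. The energy argument follows Rakhmanov (1996) and Kuijlaars (2000), in the discrete Coulomb gas form used by Johansson (2000). Mixtures of arcsine laws appear in Kuijlaars and Van Assche (1999), and the fraction $2/\pi$ is familiar from polynomial spectral methods (Weideman and Trefethen (1988)). The interlacing step in Lemma 1 is adapted from Nguyen, Tao and Vu (2017). Meyer, Musco and Musco (2023) also use random perturbations to remove gap conditions. The convexity step for Theorem 1 c) is modeled on Simon (2009).

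### 4.2 Future Work

Theorem 3 c) shows that the exponent at scale $J$ is zero. It does not decide whether the error of BCG-PLS stays bounded away from zero, which appears to require a rate in Theorem 1 c). We have also not treated $t$-copulas or the additional error from estimating the score densities.

## References

Dai, X., Müller, H.-G. and Yao, F. (2017). Optimal Bayes classifiers for functional data and density ratios. *Biometrika* **104**.

Delaigle, A. and Hall, P. (2012a). Achieving near perfect classification for functional data. *J. R. Stat. Soc. B* **74**.

Delaigle, A. and Hall, P. (2012b). Methodology and theory for partial least squares applied to functional data. *Ann. Statist.* **40**.

Dragnev, P. D. and Saff, E. B. (1997). Constrained energy problems with applications to orthogonal polynomials of a discrete variable. *J. Anal. Math.* **72**.

Helland, I. S. (1988). On the structure of partial least squares regression. *Comm. Statist. Simulation Comput.* **17**.

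Huang, W. and Ruppert, D. (2019). Copula-based functional Bayes classification with principal components and partial least squares. arXiv:1906.00538.

Jia, Z. (2018). The low rank approximations and Ritz values in LSQR for linear discrete ill-posed problems. arXiv:1811.03454.

Johansson, K. (2000). Shape fluctuations and random matrices. *Comm. Math. Phys.* **209**.

Kraus, D. and Stefanucci, M. (2019). Classification of functional fragments by regularized linear classifiers with domain selection. *Biometrika* **106**.

Kuijlaars, A. B. J. (2000). Which eigenvalues are found by the Lanczos method? *SIAM J. Matrix Anal. Appl.* **22**.

Kuijlaars, A. B. J. and Van Assche, W. (1999). The asymptotic zero distribution of orthogonal polynomials with varying recurrence coefficients. *J. Approx. Theory* **99**.

Latała, R. (2005). Some estimates of norms of random matrices. *Proc. Amer. Math. Soc.* **133**.

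Meyer, R. A., Musco, C. and Musco, C. (2023). On the unreasonable effectiveness of single vector Krylov methods for low-rank approximation. arXiv:2305.02535.

Nguyen, H., Tao, T. and Vu, V. (2017). Random matrices: tail bounds for gaps between eigenvalues. *Probab. Theory Related Fields* **167**.

Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields* **166**.

Preda, C., Saporta, G. and Lévéder, C. (2007). PLS classification of functional data. *Comput. Statist.* **22**.

Rakhmanov, E. A. (1996). Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. *Sb. Math.* **187**.

Simon, B. (2009). Regularity and the Cesàro–Nevai class. *J. Approx. Theory* **156**.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**.

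Weideman, J. A. C. and Trefethen, L. N. (1988). The eigenvalues of second-order spectral differentiation matrices. *SIAM J. Numer. Anal.* **25**.

---

# Supplementary Materials

Constants $C$ do not depend on $n$ and may change from line to line. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\Rightarrow$ denotes weak convergence.

## S1. Proof of Theorem 1

### S1.1 The sample covariance and the sample mean difference

Put $m=\lceil n^{1-\vartheta/2}\rceil$ and $\eta=n^{-\vartheta/11}$, so that $J=o(m)$. Choose $N\le n^C$ with $\sum_{j>N}\lambda_j\le\lambda_m/n^2$. Let $Q$ be the projection onto the closed span of $\{\phi_j:j>N\}$.

**Lemma 1.** *With probability tending to one:*

*i) $\|\hat\mu\|\le C$ and $\operatorname{tr}(Q\hat GQ)\le\lambda_m/n$;*

*ii) $-\eta(G+\lambda_mI)\preceq\hat G-G\preceq\eta(G+\lambda_mI)$;*

*iii) $|\langle\hat\mu,\hat\phi_i\rangle|\ge n^{-C}$ and $\hat\lambda_i-\hat\lambda_{i+1}\ge n^{-C}$ for all $i\le m$.*

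*Proof.* i) The law of large numbers bounds $\|\hat\mu\|$. Markov's inequality gives $n^{-1}\sum_i\|QX_i\|^2\le\lambda_m/n$ with probability at least $1-1/n$.

ii) Let $Z_i=(G+\lambda_mI)^{-1/2}X_i$. Since $\sum_j\lambda_j/(\lambda_j+\lambda_m)\le Cm$, every $L^r$ norm of $\|Z_i\|^2$ is $O(m)$. Truncate at $\|Z_i\|^2\le L:=mn^{\vartheta/4}$. With probability tending to one this changes no observation, and it changes the second-moment operator by less than any power of $1/n$.

The matrix Bernstein inequality (Tropp (2012)) states that independent, centered, symmetric $N\times N$ matrices with $\|M_i\|\le L$ and $\|\sum EM_i^2\|\le s^2$ satisfy
$$P\Big(\big\|\textstyle\sum M_i\big\|\ge t\Big)\le2N\exp\{-t^2/(2s^2+2Lt/3)\}.$$
Apply it to the centered outer products of the first $N$ coordinates of the truncated $Z_i$, with $s^2=nL$. The leading $N\times N$ block of $n^{-1}\sum Z_i\otimes Z_i-E(Z_1\otimes Z_1)$ then has norm $O(n^{-\vartheta/10})$ with probability tending to one. By the proof of i), the other diagonal block is $O(1/n)$. By Cauchy–Schwarz, the off-diagonal blocks are $O(n^{-1/2})$. Centering contributes $\|\bar Z\|^2=O_p(m/n)$. This proves ii).

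iii) Add to the curves independent centered Gaussian functions with covariance
$$G_*=n^{-4}\sum_jj^{-2C_0-4}\,\phi_j\otimes\phi_j .$$
By Assumption 3, a shift by $z$ changes a group law by at most $C_0\sum_jj^{C_0}|\langle z,\phi_j\rangle|$ in total variation. The law of the whole sample therefore changes by $O(1/n)$. It suffices to prove iii) for the perturbed sample, for which i) and ii) also hold with probability tending to one.

Condition on the original sample, including the labels. Write $\hat G=W+\hat\pi_0\hat\pi_1\,\hat\mu\otimes\hat\mu$, where $W$ is the within-group covariance and the $\hat\pi_k$ are the sample proportions. Taking orthonormal contrasts within each group gives $W=\sum_{r=1}^{n-2}V_r\otimes V_r$. Here $V_1,\ldots,V_{n-2},\hat\mu$ are independent Gaussian functions, each with covariance at least $G_*/n$. Put $W_r=W-V_r\otimes V_r$.

If $\|u\|=1$ and $\|Qu\|^2\le1/2$, then $\langle u,G_*u\rangle\ge n^{-C}$. By i), this applies to every unit eigenvector of $W$ or $W_r$ with eigenvalue $\theta\ge\lambda_m/4$, because $\theta\,u\otimes u\preceq\hat G$. Fix measurable eigenbases. Independence, the bound on a normal density and a union bound give, with probability tending to one,
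$$|\langle V_r,u\rangle|\ge n^{-C},\qquad|\langle\hat\mu,e\rangle|\ge n^{-C},$$
for all $r$ and all such eigenvectors $u$ of $W_r$ and $e$ of $W$.

Let $\theta\ge\theta''\ge\lambda_m/4$ be consecutive eigenvalues of $W$, and let $e$ belong to $\theta$. Some $r$ has $\langle V_r,e\rangle^2\ge\theta/n$. By interlacing, $W_r$ has an eigenpair $(\theta',u)$ with $\theta''\le\theta'\le\theta$. The identity
$$(\theta-\theta')\langle e,u\rangle=\langle V_r,e\rangle\langle V_r,u\rangle$$
gives $\theta-\theta''\ge\varepsilon_n$, where $\varepsilon_n=n^{-C}\le\lambda_m/4$.

Now take any $\theta\ge\lambda_m/2$ and unit $u$, and put $t=\|(W-\theta)u\|$. Suppose $t\le\varepsilon_n/4$. Exactly one eigenvalue of $W$ is at distance less than $\varepsilon_n/2$ from $\theta$, and the part of $u$ orthogonal to its eigenvector $e$ has norm at most $2t/\varepsilon_n$. Hence $|\langle\hat\mu,u\rangle|\ge|\langle\hat\mu,e\rangle|/2-Ct/\varepsilon_n$. In all cases, therefore,
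$$\|(W-\theta)u\|+|\langle\hat\mu,u\rangle|\ge n^{-C}.$$
Since $\|(\hat G-W)u\|\le C|\langle\hat\mu,u\rangle|$, the same bound holds with $\hat G$ in place of $W$. Take $\theta=\hat\lambda_i$, which is at least $\lambda_m/2$ by ii). The choice $u=\hat\phi_i$ gives the first claim. A unit $u\in\operatorname{span}(\hat\phi_i,\hat\phi_{i+1})$ orthogonal to $\hat\mu$ gives the second. ∎

From now on, fix an arbitrary sequence of samples satisfying Lemma 1. Limits proved along every such sequence hold in probability.

Put $A=G/\lambda_J$, $\hat A=\hat G/\lambda_J$ and $y_i=\hat\lambda_i/\lambda_J$. Lemma 1 ii) gives
$$(1-\eta)(I+A)\preceq I+\hat A\preceq(1+\eta)(I+A).\tag{S1.1}$$
Thus $\|(I+\hat A)^{-1}-(I+A)^{-1}\|\to0$. Polynomials in $1/(1+y)$ are dense in $C[0,\infty]$, so
$$\|h(\hat A)-h(A)\|\to0\qquad\text{for all }h\in C[0,\infty].\tag{S1.2}$$
The min–max principle gives $|\hat\lambda_i/\lambda_i-1|\le2\eta$ for $i\le m$. Consequently,
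$$y_i\le C(J/i)^\alpha\ \ (i\le m),\qquad y_i\to x^{-\alpha}\ \text{ if }\ i/J\to x\in[0,\infty].\tag{S1.3}$$

We also need that, for each fixed $M$,
$$\lim_{\varepsilon\to0}\ \limsup_{n}\ \max_{i\le MJ}\ \frac1J\sum_{l\le MJ,\ l\ne i}\log_+\frac{\varepsilon}{|y_i-y_l|}=0 .\tag{S1.4}$$
To see this, note that $y_i^{-1/\alpha}=\{i+O(1+\eta J)\}/J$ for $i\le MJ$. Thus $|y_i-y_l|\ge|i-l|/(CJ)$ when $|i-l|>C(1+\eta J)$, and these terms contribute $O(\varepsilon)$. By Lemma 1 iii), the remaining terms contribute $O\{(1/J+\eta)\log n\}=o(1)$.

### S1.2 The limiting measure

Let $\beta(t)=(c_\alpha t)^{-\alpha}$, let $\omega_t$ be the law of $\beta(t)B$, and put $\nu=\int_0^1\omega_t\,dt$. If $t$ is uniform on $(0,1)$, then $\{\beta(t)B\}^{-1/\alpha}=c_\alpha tB^{-1/\alpha}$ has density $\rho_\alpha$. Hence $\nu$ is the image of $\rho_\alpha(x)\,dx$ under $x\mapsto x^{-\alpha}$.

Let $\sigma$ be the image of Lebesgue measure on $(0,\infty)$ under the same map. Call a probability measure on $[0,\infty)$ *admissible* if its restriction to $(0,\infty)$ is at most $\sigma$. Then $\nu$ is admissible, and $\nu=\sigma$ on $(\beta(1),\infty)$. Define
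$$\mathcal E(\nu')=\iint\log|y-z|\,d\nu'(y)\,d\nu'(z),\qquad U(y)=\int\log|y-z|\,d\nu(z).$$
The classical arcsine potential $\int\log|y-z|\,d\omega_t(z)$ equals $\log\{\beta(t)/4\}$ on $[0,\beta(t)]$, and increases continuously and strictly to infinity thereafter. So $U$ equals a constant $\ell$ on $[0,\beta(1)]$ and increases continuously and strictly to infinity thereafter. The same formula gives
$$\mathcal E(\nu)=2\int_0^1(1-t)\log\{\beta(t)/4\}\,dt .\tag{S1.5}$$

**Lemma 2.** *The measure $\nu$ is the unique admissible maximizer of $\mathcal E$.*

*Proof.* Admissible measures integrate $\log(1+y)$. If $\nu'$ is admissible and $\mathcal E(\nu')>-\infty$, then
$$\mathcal E(\nu')-\mathcal E(\nu)=2\int(U-\ell)\,d(\nu'-\nu)+\mathcal E(\nu'-\nu).$$
The first term is nonpositive, because $\nu'\le\nu$ where $U>\ell$. For the second, integrate the identity
$$\tfrac12\log\{1+(y-z)^2/\varepsilon^2\}=\int_0^\infty e^{-\varepsilon s}\{1-\cos s(y-z)\}\,\frac{ds}s$$
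against $(\nu'-\nu)\otimes(\nu'-\nu)$, and let $\varepsilon\to0$. This gives
$$\mathcal E(\nu'-\nu)=-\int_0^\infty\Big|\int e^{\mathrm isy}\,d(\nu'-\nu)(y)\Big|^2\,\frac{ds}s,$$
which is negative unless $\nu'=\nu$. ∎

### S1.3 The Krylov space in the sample eigenbasis

Let $g$ be either $\hat\mu$ or $\hat G^{1/2}\hat\mu$. It lies in the range of $\hat G$, which has dimension less than $n$. The weights $w_i=\langle g,\hat\phi_i\rangle^2$ are bounded, and $w_i\ge n^{-C}$ for $i\le m$. Let $H_J$ be the Gram determinant of $g,\hat Ag,\ldots,\hat A^{J-1}g$, and let $\Pi$ be the projection onto their span.

**Lemma 3.** *i) $J^{-2}\log H_J\to\mathcal E(\nu)$.*

*ii) $J^{-1}\sum_i\|\Pi\hat\phi_i\|^2\,\delta_{y_i}\Rightarrow\nu$.*

*iii) For $c\in(0,c_\alpha)$ there is a $\kappa=\kappa(c,\alpha)>0$ such that eventually $\max_{i\le cJ}\|(I-\Pi)\hat\phi_i\|\le e^{-\kappa J}$.*

*Proof.* For a set $\mathcal S$ of $J$ indices, put
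$$\Delta_{\mathcal S}=\prod_{i,l\in\mathcal S,\ i\ne l}|y_i-y_l|,\qquad\nu_{\mathcal S}=\frac1J\sum_{i\in\mathcal S}\delta_{y_i}.$$
The Cauchy–Binet formula for the matrix $(\langle g,\hat\phi_i\rangle y_i^r)_{i,r}$ gives
$$H_J=\sum_{\mathcal S}\Delta_{\mathcal S}\prod_{i\in\mathcal S}w_i .$$
Draw $\mathcal S$ with probability proportional to its summand. Deleting row $i$ multiplies the Gram determinant by $1-\|\Pi\hat\phi_i\|^2$, so $i\in\mathcal S$ with probability $\|\Pi\hat\phi_i\|^2$. The measure in ii) is therefore the mean of $\nu_{\mathcal S}$.

*Upper bound.* By (S1.3), $\log(1+y)$ is uniformly integrable under the measures $\nu_{\mathcal S}$, and any sequence of them has a subsequence with an admissible limit $\nu'$. Replace $|y-z|$ by $\max(|y-z|,\varepsilon)$, pass to the limit, and let $\varepsilon\to0$. Along that subsequence,
$$\limsup J^{-2}\log\Delta_{\mathcal S}\le\mathcal E(\nu').$$
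There are at most $n^J=e^{o(J^2)}$ sets, and $\prod_{i\in\mathcal S} w_i\le C^J$. By Lemma 2, $H_J\le\exp[J^2\{\mathcal E(\nu)+o(1)\}]$. Moreover, the sets with $\nu_{\mathcal S}$ outside a given weak neighborhood of $\nu$ eventually contribute at most $\exp[J^2\{\mathcal E(\nu)-\varepsilon'\}]$, for some $\varepsilon'>0$.

*Lower bound.* Fix $M$ and put $p=\int_0^M\rho_\alpha$. Let $F$ be the distribution function of the density $\rho_\alpha(px)1\{px\le M\}$, and let $\nu^M$ be the image of this law under $x\mapsto x^{-\alpha}$. The density is at most one, so the indices $\lceil JF^{-1}(l/J)\rceil$, $l=1,\ldots,J$, are distinct. They are all $O(J)$, and they form a set $\mathcal S$ with $\nu_{\mathcal S}\Rightarrow\nu^M$.

By (S1.4), $J^{-2}\log\Delta_{\mathcal S}\to\mathcal E(\nu^M)$. Also $\prod_{i\in\mathcal S}w_i\ge n^{-CJ}=e^{-o(J^2)}$. Dominated convergence gives $\mathcal E(\nu^M)\to\mathcal E(\nu)$ as $M\to\infty$. This proves i). It also shows that the random measure $\nu_{\mathcal S}$ converges to $\nu$ in probability, which proves ii).

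*Proof of iii).* Let $r=\lfloor c_\alpha J\rfloor$ and put $z_k=y_k$ for $k\le r$. Since $\nu=\sigma$ above $\beta(1)$, we can choose $z_{r+1},\ldots,z_J\in[0,\beta(1)]$ so that $J^{-1}\sum_k\delta_{z_k}\Rightarrow\nu$. For $i\le cJ$, define
$$p_i(y)=\prod_{k\le J,\ k\ne i}(y-z_k).$$
This polynomial has degree $J-1$ and vanishes at $y_l$ for $l\le r$, $l\ne i$. For $l>r$ we have $y_l\le\beta(1)+o(1)$. The truncation used for the upper bound then gives $J^{-1}\log|p_i(y_l)|\le\ell+o(1)$, uniformly in $i$ and $l$.

Next take any sequence $i\le cJ$, and a subsequence along which $y_i\to y\in[c^{-\alpha},\infty]$. Apply Fatou's lemma to the truncated logarithm, and remove the truncation by (S1.4). This gives
$$\liminf J^{-1}\log|p_i(y_i)|\ge U(y)\ge U(c^{-\alpha})>\ell .$$
Put $3\kappa=U(c^{-\alpha})-\ell$. Eventually, for all $i\le cJ$,
$$\Big\|\frac{p_i(\hat A)g}{p_i(y_i)\langle g,\hat\phi_i\rangle}-\hat\phi_i\Big\|\le n^Ce^{-2\kappa J}\le e^{-\kappa J}.\qquad∎$$

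### S1.4 From the sample to a new curve

The map $\langle X,v\rangle\mapsto G^{1/2}v$ is an isometry that sends $\xi_j$ to $\phi_j$. Regression on the scores from a space $\mathcal V$ thus corresponds to projection onto $G^{1/2}\mathcal V$.

**Lemma 4.** *Let $\mathcal V$ be $\mathcal K_J$ or $\mathcal V_J$, and let $P$ be the projection onto $G^{1/2}\mathcal V$. In the first case let $\nu_0=\nu$. In the second let $\nu_0$ be the image of the uniform law on $(0,1)$ under $x\mapsto x^{-\alpha}$. Then, for $h\in C[0,\infty]$,*
$$\frac1J\operatorname{tr}\{Ph(A)\}\to\int h\,d\nu_0,\qquad\frac1J\|Ph(A)P\|_F^2\to\int h^2\,d\nu_0 .$$

*Proof.* Let $\Pi$ be the projection onto $\mathcal V$. The first limit holds with $\Pi$ in place of $P$, by (S1.2) together with Lemma 3 ii) or (S1.3).

The operator $(I-\Pi)\hat A\Pi$ has rank at most one. So the commutator of $\Pi$ with any fixed polynomial in $(I+\hat A)^{-1}$ has bounded rank and bounded norm. Uniform approximation and (S1.2) give
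$$\|\Pi h(A)-h(A)\Pi\|_F^2=o(J).\tag{S1.6}$$
Hence the second limit also holds for $\Pi$. It remains to show that $\|P-\Pi\|_F^2=2\|(I-P)\Pi\|_F^2=o(J)$.

For $M\ge1$, put $s_M(y)=\min(\sqrt y,M)$ and $t_M=\min(1/s_M,M)$. We have $(I-P)A^{1/2}\Pi=0$, and $A^{1/2}-s_M(A)$ has rank at most $CJM^{-2/\alpha}$. The same rank bound therefore holds for
$$(I-P)\,s_M(A)\,\Pi\,t_M(A).$$
Now $0\le s_Mt_M\le1$, with $s_Mt_M=1$ on $[M^{-2},\infty]$. By (S1.6), the squared Hilbert–Schmidt distance from this operator to $(I-P)\Pi$ is at most $J\nu_0([0,M^{-2}])+o(J)$.

A contraction within Hilbert–Schmidt distance $\varepsilon$ of an operator of rank $r$ has squared Hilbert–Schmidt norm at most $r+\varepsilon^2$. Thus
$$\limsup J^{-1}\|(I-P)\Pi\|_F^2\le CM^{-2/\alpha}+\nu_0([0,M^{-2}]).$$
Let $M\to\infty$. ∎

### S1.5 Proof of Theorem 1 and Corollary 1

Let $P$ be the projection onto $G^{1/2}\mathcal K_J$.

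*Part a).* The first claim is Lemma 3 iii). For the second, choose $c'\in(c,c_\alpha)$. Let $T$ project onto $\operatorname{span}(\phi_j:j\le cJ)$, and $\hat T$ onto $\mathcal V_{\lfloor c'J\rfloor}$. For a unit $u$ in the range of $T$, put $v=A^{-1/2}u$, so that $\|v\|\le C$.

Take $h\in C[0,\infty]$ equal to one near $[0,c'^{-\alpha}]$ and to zero near $[c^{-\alpha},\infty]$. For large $n$,
$$(I-\hat T)v=(I-\hat T)\{h(\hat A)-h(A)\}v,$$
which tends to zero uniformly in $u$. Since $\hat A\preceq CI$ on the range of $I-\hat T$, (S1.1) gives $\|A^{1/2}(I-\hat T)v\|\to0$. Finally, $\hat Tv$ is exponentially close to $\mathcal K_J$ by Lemma 3 iii), while $\|A\|\le CJ^\alpha$. Therefore
$$\|(I-P)T\|\to0,\tag{S1.7}$$
which is the second claim.

*Part b).* We have $R^2(\xi_j)=\|P\phi_j\|^2$. Lemma 4 gives $J^{-1}\sum_jR^2(\xi_j)\,\delta_{\lambda_j/\lambda_J}\Rightarrow\nu$. The claim follows from Assumption 1, since $\nu$ has no atoms.

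*Part c).* The functions $q_l=\hat G^{1/2}v_l$ form the Gram–Schmidt basis of $g,\hat Ag,\ldots$, with $g=\hat G^{1/2}\hat\mu$. Also $\hat r_{li}=\langle q_l,\hat\phi_i\rangle$. In this basis $\hat A$ is tridiagonal, with diagonal entries $b_l$ and off-diagonal entries $e_l>0$. Put $\varsigma_l=\sum_i\hat r_{li}^2\delta_{y_i}$.

Let $k/J\to t>0$. Apply Lemma 3 with $k$ in place of $J$, and rescale by $\lambda_k/\lambda_J\to t^{-\alpha}$. The Gram determinant of $g,\ldots,\hat A^{k-1}g$ equals $\|g\|^{2k}\prod_{l<k}e_l^{2(k-l)}$. Using (S1.5), we obtain
$$\frac1J\sum_{l\le k}\varsigma_l\Rightarrow\int_0^t\omega_s\,ds,\qquad\frac1J\sum_{l<k}\frac{k-l}J\log e_l\to\int_0^t(t-s)\log\frac{\beta(s)}4\,ds .\tag{S1.8}$$

Fix $\varepsilon\in(0,1)$. For $l>\varepsilon J/3$, the function $q_l$ is orthogonal to the Krylov space of dimension $\lfloor\varepsilon J/3\rfloor$. Lemma 3 iii) and $y_1\le CJ^\alpha$ then give a constant $C_\varepsilon$ with
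$$\sup_{\varepsilon J/3<l\le3J}\ \int_{y>C_\varepsilon}y^2\,d\varsigma_l\to0 .\tag{S1.9}$$
In particular, $b_l$ and $e_l$ are bounded in this range.

Let $\psi$ be the trapezoidal function that vanishes outside $[\varepsilon/2,2]$ and equals one on $[\varepsilon,3/2]$. Round its breakpoints to multiples of $1/J$, and let $\psi_l$ be the resulting value at $l/J$. Put $\beta_l=\beta(l/J)$ and $x_l=16e_l^2/\beta_l^2$. A trapezoid is a linear combination of four functions $s\mapsto(t-s)_+$. The second limit in (S1.8) therefore gives
$$J^{-1}\sum_l\psi_l\log x_l\to0 .$$
By tridiagonality,
$$\int(4y/\beta_l-2)^2\,d\varsigma_l=(4b_l/\beta_l-2)^2+16(e_l^2+e_{l-1}^2)/\beta_l^2 .$$
Average this identity with weights $\psi_l/J$. By the first limit in (S1.8), by (S1.9), and since $E(4B-2)^2=2$, the left side tends to $2\int\psi$. Replacing $e_{l-1}$ by $e_l$ changes the right side by $o(1)$. Combining the two limits,
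$$\frac1J\sum_l\psi_l\big\{(4b_l/\beta_l-2)^2+2(x_l-1-\log x_l)\big\}\to0 .$$
Every summand is nonnegative.

Letting $\varepsilon\to0$ slowly, we obtain sets $\mathcal I\subset\{1,\ldots,J\}$ with $|\mathcal I|/J\to1$ such that, for each fixed integer $k$,
$$b_{l+k}/\beta_l\to1/2,\qquad e_{l+k}/\beta_l\to1/4,\qquad\text{uniformly in }l\in\mathcal I .$$
Each moment of $\varsigma_l$ is a fixed polynomial in finitely many of these entries. The doubly infinite tridiagonal matrix with diagonal $1/2$ and off-diagonal $1/4$ has the law of $B$ as its spectral measure at any site. By the method of moments,
$$\sum_i\hat r_{li}^2\,\delta_{y_i/\beta_l}\Rightarrow\text{law of }B,\qquad\text{uniformly in }l\in\mathcal I .\tag{S1.10}$$
If $l\to\infty$ with $l\le J$ and $i/l\to x$, then $y_i/\beta_l\to(c_\alpha/x)^\alpha$. Since the limit law is continuous, c) follows. ∎

*Corollary 1.* Fix $\varepsilon>0$. By martingale convergence and approximation in $L^1$, there is a randomized rule, Lipschitz in finitely many $\xi_j$, with error at most $\operatorname{err}^*+\varepsilon$. Replace each $\xi_j$ by its regression on the PLS scores. By part a), the error changes by $o(1)$. Since $\operatorname{err}(\mathcal K_J)\ge\operatorname{err}^*$, the result follows. ∎

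## S2. Proofs of Theorems 2 & 3

### S2.1 Proof of Theorem 2

*Part a).* Put $k=\lfloor cJ\rfloor$. By Lemma 1, each unit $u\in\mathcal V_k$ has $\|Qu\|^2\le1/2$. So $|\langle u,\phi_j\rangle|\ge(2N)^{-1/2}$ for some $j\le N$. Shifting a normal variable by one standard deviation changes its law by a fixed amount in total variation. Assumption 3 therefore forces the variance of $\langle X,u\rangle$ to be at least $n^{-C}$ in each group.

It follows that the group densities $\pi^{(0)},\pi^{(1)}$ of $(\langle X,\hat\phi_i\rangle)_{i\le k}$ are normal, with bounded means and with covariance matrices between $n^{-C}I$ and $CI$. Integrating over the unit cube gives
$$\operatorname{err}(\mathcal V_k)=\tfrac12\int\min(\pi^{(0)},\pi^{(1)})\ge\exp(-n^{C_1})$$
for some $C_1\ge1$.

Now replace each $\hat\phi_i$ by its projection onto $\mathcal K_J$. By Theorem 1 a), the means and covariances change by less than any power of $1/n$. On the ball $|x|\le n^{C_1}$, each density is therefore multiplied by $1+o(1)$, uniformly. Outside this ball the new densities have mass at most $\exp(-n^{2C_1}/C)=o\{\operatorname{err}(\mathcal V_k)\}$. The Bayes error of the new scores is thus at most $\{1+o(1)\}\operatorname{err}(\mathcal V_k)$. These scores are functions of the PLS scores, which proves a).

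*Part b).* Use the notation of Lemma 4. Let $\theta_1,\ldots,\theta_J$ be the eigenvalues of $PDP$ on the range of $P$, and put $V=\sum_l\theta_l^2$.

We first evaluate $V$. Put $h_M(y)=\min(y^{\gamma/\alpha},M)$ and write $D/d_J=h_M(A)+D_1+D_2$. Here $D_2$ consists of the Hilbert–Schmidt remainder divided by $d_J$, plus the diagonal operator with entries $(d_j/d_J-M)_+$. Then $\|D_1\|\to0$. Since $2\gamma<1$,
$$\limsup_n J^{-1}\|D_2\|_F^2\le CM^{-(1-2\gamma)/\gamma}.$$
Apply Lemma 4 and let $M\to\infty$. This gives
$$\frac V{Jd_J^2}\to\int y^{2\gamma/\alpha}\,d\nu_0=\begin{cases}1/(1-2\gamma),&\mathcal V=\mathcal V_J,\\[2pt] \operatorname{eff}(\alpha,\gamma)/(1-2\gamma),&\mathcal V=\mathcal K_J .\end{cases}$$
In particular $V\to\infty$. The ordered $|\theta_l|$ are bounded by the singular values of $D$, which are at most $\|D\|<1$ and tend to zero. Hence $\sum_l|\theta_l|^3=o(V)$.

In suitable coordinates the scores are independent, with laws $N(0,1\pm\theta_l)$ in the two groups. The log likelihood ratio is
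$$\Lambda=\sum_l\Big\{\frac{\theta_lx_l^2}{1-\theta_l^2}-\operatorname{artanh}\theta_l\Big\}.$$
The identity $\min(a,b)=\sqrt{ab}\,e^{-|\log(a/b)|/2}$ yields
$$\operatorname{err}(\mathcal V)=\tfrac12\prod_l(1-\theta_l^2)^{1/4}\;E_*e^{-|\Lambda|/2},$$
where under $E_*$ the $x_l$ are independent $N(0,1-\theta_l^2)$. Under this law, $\Lambda$ has mean $o(V)$ and variance $2V$. Jensen's inequality gives $1\ge E_*e^{-|\Lambda|/2}\ge e^{-o(V)}$. Thus $-\log\operatorname{err}(\mathcal V)\sim V/4$, which proves both limits.

Jensen's inequality also gives $\operatorname{eff}<1$. Put $s=2\gamma$ and $\Psi(t)=\log EB^t$. Then $\log\operatorname{eff}=\Psi(s/\alpha)-s\Psi(1/\alpha)$, which decreases in $1/\alpha$ because $\Psi$ is convex. Hence
$$\operatorname{eff}(\alpha,\gamma)\ge E(2B)^s=\frac{2^s\,\Gamma(s+1/2)}{\sqrt\pi\,\Gamma(s+1)} .$$
The right side is convex in $s$. To four decimals, its values at $s=0.3,\,0.4,\,0.5$ are $0.9011,\,0.8966,\,0.9003$. Extending the two chords shows that it exceeds $0.89$ on $(0,1)$. ∎

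### S2.2 Individual PLS scores of a new curve

For the rest of the paper, Assumption 5 holds.

**Lemma 5.** *There is a $K=O_p(1)$ such that, with probability tending to one,*
$$K^{-1}\|\hat G^{1/2}v\|\le\|G^{1/2}v\|\le K\|\hat G^{1/2}v\|\qquad\text{for all }v\text{ in the range of }\hat G .$$

*Proof.* We use two published bounds.

- Oliveira (2016): Suppose $r$ i.i.d. vectors in $\mathbb R^p$ have identity second-moment matrix, and their unit linear forms have fourth moments at most $h^2$. If $r\ge Ch^2p$, their sample second-moment matrix is at least $I/2$ with probability at least $1-2e^{-p}$.
- Latała (2005): A matrix with independent centered entries $z_{ij}$ has expected norm at most
$$C\Big\{\max_i\big(\textstyle\sum_jEz_{ij}^2\big)^{1/2}+\max_j\big(\sum_iEz_{ij}^2\big)^{1/2}+\big(\sum_{ij}Ez_{ij}^4\big)^{1/4}\Big\}.$$

Let $\xi_{ij}$ be the scores of $X_i$, put $\boldsymbol\xi_j=(\xi_{1j},\ldots,\xi_{nj})^T$, and fix a small $\varepsilon>0$. Apply the first bound to the rows $(1,\xi_{i1},\ldots,\xi_{i\lfloor\varepsilon n\rfloor})$, where the constant coordinate accounts for centering. Apply it also to the columns $\boldsymbol\xi_j$, given the labels. With probability tending to one,
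$$\|G^{1/2}v\|^2\le2\|\hat G^{1/2}v\|^2\ \text{ on }\operatorname{span}(\phi_j:j\le\varepsilon n),\qquad\sum_{j\le n/\varepsilon}\boldsymbol\xi_j\boldsymbol\xi_j^T\succeq nI .\tag{S2.1}$$
The second bound, given the labels, provides $1\le K_1=O_p(1)$ with
$$\sum_j\frac{\lambda_j}{\lambda_j+\lambda_n}\,\boldsymbol\xi_j\boldsymbol\xi_j^T\preceq K_1nI .\tag{S2.2}$$
Transposing the matrix behind (S2.2) gives the first inequality below. Splitting $v$ at coordinate $\lfloor\varepsilon n\rfloor$ and using (S2.1) then gives the second:
$$\hat G\preceq K_1(G+\lambda_nI),\qquad G\preceq CK_1(\hat G+\lambda_nI).\tag{S2.3}$$

It remains to bound $\lambda_n\|v\|^2$ for $v=\sum_it_iX_i$ with $\sum_it_i=0$. Here $\langle v,\phi_j\rangle=\sqrt{\lambda_j}\,\boldsymbol\xi_j^Tt$, so (S2.1) gives
$$n\lambda_n|t|^2\le C\|v\|^2,\qquad n\lambda_n^2|t|^2\le C\|G^{1/2}v\|^2 .$$
Also $\|v\|^2=\sum_it_i\langle X_i-\bar X,v\rangle\le\sqrt n\,|t|\,\|\hat G^{1/2}v\|$. Hence $\lambda_n\|v\|^2\le C\|\hat G^{1/2}v\|^2$. Splitting at coordinate $n$ and using (S2.2),
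$$\lambda_n\|v\|^2\le\|G^{1/2}v\|^2+2K_1n\lambda_n^2|t|^2\le CK_1\|G^{1/2}v\|^2 .$$
Substitute these two bounds into (S2.3). ∎

Put $a_l=G^{1/2}v_l/\|G^{1/2}v_l\|$ and $a_{lj}=\langle a_l,\phi_j\rangle$. Then $S_l=\sum_ja_{lj}\xi_j$. The matrix $\Sigma$ is the Gram matrix of the $a_l$, and it is the covariance of $S$ in both groups.

Since $\sqrt n\,\hat\mu\Rightarrow N(0,4G)$, the sequence $a_1$ is tight on the unit sphere. After discarding events of arbitrarily small probability, we may therefore assume that $K$ is bounded and that $a_1$ lies in a fixed compact subset of that sphere.

**Lemma 6.** *We have $\|\Sigma\|+\|\Sigma^{-1}\|\le C$, $\ \|\Sigma-I\|_F^2=o(J)$, and $\ \sum_{l\le J}\max_j|a_{lj}|=o(J)$.*

*Proof.* On the range of $\hat A$, put $L=A^{1/2}\hat A^{-1/2}$. Then $a_l=Lq_l/\|Lq_l\|$. By Lemma 5, $L$ is bounded above and below, which gives the first claim.

Let $\|q\|\le1$, with the spectral measure of $q$ for $\hat A$ supported in $[M^{-2},M^2]$. Put $v=\hat A^{-1/2}q$, so $\|v\|\le M$. By (S1.1), $\|A^{1/2}v\|^2=\|q\|^2+o(1)$. By (S1.2), $\|s_M(A)v-q\|\to0$. Since $(\sqrt y-s_M)^2\le y-s_M^2$, it follows that $\|Lq-q\|\to0$, uniformly in such $q$.

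Take any sequence $l\in\mathcal I$ with $l/J\to t>0$. By (S1.10), $\varsigma_l\Rightarrow\omega_t$, which puts no mass at $0$ or $\infty$. Since $L$ is bounded, letting $M\to\infty$ gives $\|a_l-q_l\|\to0$. Then (S1.2) gives $\sum_ja_{lj}^2\delta_{\lambda_j/\lambda_J}\Rightarrow\omega_t$. This limit has no atoms, so $\max_j|a_{lj}|\to0$.

This proves the third claim, and also that $\sum_{l\le J}\|a_l-q_l\|^2=o(J)$. The $q_l$ are orthonormal and $\|\Sigma\|\le C$, so the second claim follows. ∎

### S2.3 Proof of Theorem 3

*Part a).* The laws $f*\chi$, where $\chi$ ranges over probability measures on $\mathbb R$, form a convex, weakly closed set. By Cramér's decomposition theorem, this set does not contain $N(0,1)$. The Hahn–Banach theorem gives a bounded Lipschitz function $h$ with
$$m_0:=\sup_z\int h(x+z)f(x)\,dx\ <\ m_1:=\int h\varphi .$$

Let $k=\lfloor J/2\rfloor$, and let $T$ project onto $\operatorname{span}(\phi_1,\ldots,\phi_k)$. Since $c_\alpha>1/2$, (S1.7) applies, and $TPT$ is eventually invertible on this span. Put $\tilde\phi_j=P(TPT)^{-1}\phi_j$. Then $T\tilde\phi_j=\phi_j$, and the linear map $\phi_j\mapsto\tilde\phi_j-\phi_j$ has norm $o(1)$.

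The variables corresponding to the $\tilde\phi_j$ are linear combinations of the PLS scores. They have the form $\xi_j+z_j$, where $z_j$ depends only on $(\xi_i)_{i>k}$. Classify by comparing $k^{-1}\sum_{j\le k}h(\xi_j+z_j)$ with $(m_0+m_1)/2$.

In group 0, given $(\xi_i)_{i>k}$, the summands are independent and bounded, with means at most $m_0$. Hoeffding's inequality bounds the error by $e^{-\kappa J}$. In group 1, the statistic has mean $m_1+o(1)$ and is a $Ck^{-1/2}$-Lipschitz function of a standard Gaussian vector. Gaussian concentration gives a bound of the same form.

*Part b).* Since $f$ has unit variance and bounded variation, its characteristic function is bounded in modulus by $(1+\varepsilon t^2)^{-1/2}$ for some $\varepsilon>0$. If $\max_j|a_{lj}|\le1/2$, concavity of the logarithm bounds the characteristic function of $f_l$ by $(1+\varepsilon t^2/4)^{-2}$. Otherwise $\|f_l\|_\infty\le2\|f\|_\infty$. In both cases $f_l\le C$. Since $f_l$ has unit variance, the divergences $\int f_l\log(f_l/\varphi)$ are uniformly bounded.

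If $\max_j|a_{lj}|\to0$, the central limit theorem and Fourier inversion give $f_l\to\varphi$ uniformly. Fatou's lemma, applied to $f_l\log(C/f_l)\ge0$, then gives $\int f_l\log(f_l/\varphi)\to0$. Lemma 6 completes the proof of b).

Let $F_l$ be the distribution function of $f_l$, and put $u_l=\Phi^{-1}\{F_l(S_l)\}$. When $S_l$ has density $f_l$, the quantity $E(u_l-S_l)^2$ is the squared Wasserstein distance between $f_l$ and $\varphi$. It is at most $4$, and it tends to zero when $f_l$ converges weakly to $\varphi$, because the second moments agree. Hence, under any joint law with margins $f_l$,
$$E|u-S|^2=o(J).\tag{S2.4}$$

*Part c).* The rule chooses group 0 when $\Lambda=\log(p_\Omega/p_1)(S)\ge0$, where
$$\Lambda=\sum_l\log\frac{f_l(S_l)}{\varphi(S_l)}-\frac12\log|\Omega|-\frac12u^T(\Omega^{-1}-I)u+\frac12\log|\Sigma|+\frac12S^T(\Sigma^{-1}-I)S .$$
Let $P_0$ and $P_1$ be the true group laws, and let $P_\Omega$ have density $p_\Omega$. Let $\theta_i\ge1/\tau$ be the eigenvalues of $\Omega$, and put
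$$\mathcal D(\Omega)=\sum_i\big(\theta_i^{-1}+\log\theta_i-1\big)\ge0 .$$
Take any sequence of such matrices. Passing to subsequences, it suffices to treat two cases. In both, Lemma 6 gives $\log|\Sigma|=o(J)$, and shows that $\Sigma-I$ and $\Sigma^{-1}-I$ have trace norm $o(J)$.

*Case 1: $\mathcal D(\Omega)\ge\varepsilon J$ for a fixed $\varepsilon>0$.* By (S2.4) and $\|\Omega^{-1}\|\le\tau$,
$$E_0\,u^T(\Omega^{-1}-I)u=\operatorname{tr}(\Omega^{-1}-I)+o(J).$$
Also $E_0\,S^T(\Sigma^{-1}-I)S=0$. With part b), this gives $E_0\Lambda=-\mathcal D(\Omega)/2+o(J)$.

The negative part of $\Lambda$ satisfies $E_0\Lambda_-^2\le CJ^2$. Indeed, $P_0\{f_l(S_l)/\varphi(S_l)<e^{-t}\}\le e^{-t}$, the variables $u_l$ and $S_l$ have bounded fourth moments, and $\log|\Omega|\le0$. By Cauchy–Schwarz,
$$P_0(\Lambda<0)\ge\frac{(E_0\Lambda_-)^2}{E_0\Lambda_-^2}\ge\frac{\varepsilon^2}{C}$$
for large $n$. So $\operatorname{err}_\Omega$ is bounded away from zero.

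*Case 2: $\mathcal D(\Omega)=o(J)$.* The empirical distribution of the $\theta_i$ converges to the point mass at one. Since $\sum_i\theta_i=J$ and $\theta_i\ge1/\tau$, it follows that $\sum_i|\theta_i-1|=o(J)$ and $\log|\Omega|=o(J)$.

Under $P_\Omega$ we have $u\sim N(0,\Omega)$, so $E_\Omega\,u^T(\Omega^{-1}-I)u=0$. By (S2.4),
$$E_\Omega\,S^T(\Sigma^{-1}-I)S=\operatorname{tr}\{(\Sigma^{-1}-I)\Omega\}+o(J)=o(J).$$
With part b), the Kullback–Leibler divergence $E_\Omega\Lambda$ is therefore $o(J)$.

For a unit vector $a$, the group 0 law of $\sum_j\langle a,\phi_j\rangle\xi_j$ is not normal, by Cramér's theorem. Its Lévy distance from $N(0,1)$ is continuous in $a$, and so is bounded below on the compact set containing $a_1$. Hence, for a constant $c_1>0$,
$$P_\Omega(\Lambda\ge0)\ \ge\ d_{\mathrm{TV}}(P_\Omega,P_1)\ \ge\ d_{\mathrm{TV}}(f_1,\varphi)\ \ge\ c_1 .$$
The data-processing inequality for the event $\{\Lambda\ge0\}$ now gives
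$$o(J)=E_\Omega\Lambda\ \ge\ c_1\log\frac1{P_1(\Lambda\ge0)}-\log2 .$$
Thus $\operatorname{err}_\Omega\ge P_1(\Lambda\ge0)/2\ge e^{-o(J)}$.

In both cases $J^{-1}\log\operatorname{err}_\Omega\to0$. The sequence of matrices was arbitrary, which proves c). ∎
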